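\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\U}{\mathcal{U}}

\title[Robust escape for two-dimensional switching systems]{The limits of robust escape for triangular two-dimensional switching systems with unimodular eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Morris proved that every marginally unstable discrete-time linear switching system in two complex variables with finitely many states has a trajectory which escapes to infinity at linear speed. His switching law is tailored to the system, and uses only states which are simultaneously triangular with eigenvalues of modulus one. For systems of two or more such states we determine, up to a power of $\log n$, what remains possible when one law must serve many systems. No law produces escape, at any speed, on a nonempty open set of these systems. No law produces escape at speed $\sqrt n/(\log n)^{1/25}$ on a set of positive measure. On the other hand a single law produces escape at speed at least $\sqrt n/(\log n)^{10}$ for almost every such system. To prove the first statement we show that the partial sums of a power series with bounded coefficients cannot tend to infinity at every point of an arc of the unit circle.
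\end{abstract}
\maketitle

\section{Introduction}

A tuple $\A=(A_1,\ldots,A_N)$ of $d\times d$ complex matrices, called \emph{switching states}, defines a \emph{discrete-time linear switching system}. Given a \emph{switching law} $\sigma\colon\N\to\{1,\ldots,N\}$ we write
\[\Pi_n(\A,\sigma):=A_{\sigma(n)}\cdots A_{\sigma(1)}.\]
The trajectories of the system are the sequences $\Pi_n(\A,\sigma)v$ with $v\in\C^d$, and a trajectory \emph{escapes} if its norm tends to infinity. The system is \emph{marginally unstable} if it has an unbounded trajectory although its joint spectral radius $\lim_{n\to\infty}\max_\sigma\|\Pi_n(\A,\sigma)\|^{1/n}$ is equal to $1$.

Most work on marginal instability concerns the worst-case growth $\max_\sigma\|\Pi_n(\A,\sigma)\|$ of one given system. In dimension three this growth can be sublinear \cite{PrJu,VaMo} or very irregular \cite{Mo22}, and when the dimension is unrestricted it can be comparable to any positive power of $n$ \cite[Theorem 3.1]{CoSt}. Dimension two is much more rigid. Extending work of Guglielmi and Zennaro \cite{GuZe}, Morris \cite[Theorem 1]{Mo23} proved that every marginally unstable system with $d=2$ and finitely many states has a trajectory which satisfies
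\begin{equation}\label{eq:linear}\liminf_{n\to\infty}\frac1n\|\Pi_n(\A,\sigma)v\|>0,\end{equation}
and that no trajectory grows faster than linearly. In a suitable basis, the states used by his switching law are upper triangular with both diagonal entries of modulus $1$.

Let $\U_N$ denote the set of all $N$-tuples of $2\times2$ matrices of this last form, where $N\geq2$. It is a product of $2N$ circles and $N$ copies of $\C$, and we give it the corresponding topology and Lebesgue measure. By Morris's theorem, \eqref{eq:linear} can be achieved for every $\A\in\U_N$ whose members are not simultaneously diagonalisable, and in particular on an open dense subset of $\U_N$ of full measure.

The speed in \eqref{eq:linear} cannot be improved, but there is room for improvement in the order of the quantifiers. The law in \cite{Mo23} is built by an induction which needs the exact arguments of the eigenvalues. In this note we ask how far the law can be made independent of the system. Can one law serve all systems close to a given one, perhaps at a lower speed? Can one law serve almost all systems?

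If we ask only for unboundedness the answer to both questions is yes. Every product of states occurs as $\Pi_m\Pi_n^{-1}$ along a law which contains all finite words, and $\|\Pi_n^{-1}\|=\|\Pi_n\|$ on $\U_N$. Such a law therefore gives unbounded products for every marginally unstable $\A\in\U_N$. For escape the answers are different. For $\theta\in\R$ let $\A^\theta\in\U_N$ be the tuple obtained from $\A$ by multiplying the first row of every state by $e^{i\theta}$.

\begin{theorem}\label{th:main}
Let $N\geq2$. Then:
\begin{enumerate}[(i)]
\item For every switching law $\sigma$ and every $\A\in\U_N$ there is a dense set of $\theta\in\R$ such that
\[\liminf_{n\to\infty}\|\Pi_n(\A^\theta,\sigma)\|<\infty.\]
In particular, the set of systems for which a given law produces an escaping trajectory has empty interior in $\U_N$.
\item For every switching law $\sigma$, every $\A\in\U_N$ and almost every $\theta\in\R$,
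\[\liminf_{n\to\infty}\frac{(\log n)^{1/25}}{\sqrt n}\|\Pi_n(\A^\theta,\sigma)\|=0.\]
In particular, for each $\sigma$ the same holds with $\A$ in place of $\A^\theta$ for almost every $\A\in\U_N$.
\item There is a switching law $\hat\sigma\colon\N\to\{1,2\}$ such that for almost every $\A\in\U_N$ and every $v\in\C^2$ with nonzero second co-ordinate,
\[\lim_{n\to\infty}\frac{(\log n)^{10}}{\sqrt n}\|\Pi_n(\A,\hat\sigma)v\|=\infty.\]
\end{enumerate}
\end{theorem}

The law $\hat\sigma$ is made of explicit periodic blocks separated by pauses of random length. We show that almost every choice of pauses works, but we do not exhibit one. The exponents $\frac1{25}$ and $10$ have not been optimised, and we do not know the critical power of the logarithm. On the scale of powers of $n$ the theorem gives a complete answer, including the endpoint:

\begin{corollary}
Let $N\geq2$ and $\alpha>0$, and for each switching law $\sigma$ define
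\[\mathcal E_\alpha(\sigma):=\Big\{\A\in\U_N\colon\liminf_{n\to\infty}n^{-\alpha}\|\Pi_n(\A,\sigma)\|>0\Big\}.\]
If $\alpha<\frac12$ then $\mathcal E_\alpha(\hat\sigma)$ has full measure. If $\alpha\geq\frac12$ then every $\mathcal E_\alpha(\sigma)$ has measure zero. In all cases $\mathcal E_\alpha(\sigma)$ has empty interior.
\end{corollary}

Clauses (i) and (ii) follow from two statements about the partial sums
\begin{equation}\label{eq:S}S_n(\theta):=\sum_{k=1}^nc_ke^{ik\theta},\qquad |c_k|\leq1,\end{equation}
of an arbitrary power series with bounded coefficients. The first, Proposition \ref{pr:arc}, says that $|S_n|$ cannot tend to infinity at every point of an interval. The second, Proposition \ref{pr:ae}, says that $\liminf_n(\log n)^{1/25}n^{-1/2}|S_n|=0$ almost everywhere. For comparison, Parseval's identity and Fatou's lemma give only $\liminf_n n^{-1/2}|S_n|<\infty$ almost everywhere. The boundedness hypothesis in the first statement cannot be replaced by any unbounded growth condition. Indeed, if $c_0=0$, $c_k\to\infty$ and $c_k-c_{k-1}$ decreases to zero, then the identity
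\[(z-1)\sum_{k=1}^nc_kz^k=c_nz^{n+1}-\sum_{k=1}^n(c_k-c_{k-1})z^k\]
and Dirichlet's test show that the partial sums tend to infinity everywhere on the unit circle.

We have not found either proposition in the literature. The closest results known to us are the following. Dvoretzky and Erd\H{o}s \cite{DvEr} studied power series which diverge everywhere on the circle, which is a weaker requirement than tending to infinity. Konyagin \cite{Ko} proved that a real trigonometric series cannot tend to $+\infty$ on a set of positive measure; Proposition \ref{pr:law} below shows that this fails for the modulus of \eqref{eq:S}. There are polynomials of every length $n$ with coefficients $\pm1$ whose modulus is comparable to $\sqrt n$ on the whole circle when $n$ is large \cite{BBMST}, but their signs are chosen separately for each length. Our propositions show that the sections of one infinite sequence cannot have this property on any set of positive measure. Finally, Haboeck \cite{Ha} proved that twisted planar random walks with sufficiently mixing increments are recurrent for almost every angle of twist. For two states which rotate by a common angle, this means that independent random switching typically does not produce escape.

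The proofs of the two negative results rest on one principle: in order for $|S_n|$ to become large on an interval, the polynomial $\sum_{k\leq n}c_kz^k$ must acquire many zeros just inside the corresponding arc. If $|S_n|$ stays large on the whole circle then Rouch\'e's theorem forbids this. On an arc, however, zeros might drift in from the sides, and our main task is to bound this drift. We do so by a topological lemma for (i), and by the variation norm Carleson theorem \cite{OSTTW} for (ii). For (iii) we arrange that the trajectory stays near a curve of length only about $\sqrt n$, which is too short to be likely to pass near the origin. The idea of sweeping through a list of frequencies one block at a time is borrowed from the polyphase codes of Frank \cite{Fr}.

\section{Proof of Theorem \ref{th:main}}

\subsection{Three lemmas}
In this subsection and the next, $S_n$ is given by \eqref{eq:S} and is regarded as an entire function, with $S_0=0$. We write $X\lesssim Y$ for $X\leq CY$, where $C$ may depend on data which are fixed throughout the proof in question. Suppose that $|S_n|\geq4$ on an interval $J\subset\R$ for all $n$ in some range of consecutive integers. We may then choose continuous arguments $\Phi_n\colon J\to\R$ of the functions $S_n$ such that
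\begin{equation}\label{eq:step}|\Phi_{n+1}-\Phi_n|\leq\frac2{|S_n|}\leq\frac12\end{equation}
throughout this range. The symbol $\Phi_n$ always denotes such a choice.

The first lemma is a local form of Jensen's formula.

\begin{lemma}\label{le:jensen}
Let $\delta>0$, suppose that $|S_n|>\delta$ on an interval $J$, and let $\Phi_n$ be a continuous argument of $S_n$ on $J$. Let $\chi\geq0$ be smooth with compact support in $J$, and define
\[u(\theta,y):=\log^+\frac{|S_n(\theta+iy)|}{\delta},\qquad U(y):=\int\chi(\theta)u(\theta,y)\,d\theta.\]
Suppose that $\int|\chi''(\theta)|u(\theta,y)\,d\theta\leq B$ for every $y\geq0$. Then $U(y)+\frac12By^2$ is convex on $[0,\infty)$, and for every $h>0$
\[U(0)\leq U(h)+h\int\chi\Phi_n'+\tfrac12Bh^2.\]
\end{lemma}
\begin{proof}
The function $u$ is continuous and subharmonic, so $U''\geq-\int\chi''u\geq-B$ in the sense of distributions on $(0,\infty)$. This gives convexity. Near $\operatorname{supp}\chi\times\{0\}$ we have $u=\log|S_n|-\log\delta$, so $U'(0)=-\int\chi\Phi_n'$ by the Cauchy--Riemann equations. The inequality now says that a convex function lies above its tangent at $0$.
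\end{proof}

The second lemma says that the argument of $S_n$ is almost increasing.

\begin{lemma}\label{le:mono}
Let $0<r\leq1$ and suppose that $|S_n|\geq4$ on $[-2r,2r]$. Then there is a non-decreasing function $\beta_n$ such that $|\Phi_n-\beta_n|\leq C(\log n)^2$ on $[-r,r]$, where $C$ depends only on $r$ and on the first nonzero coefficient $c_k$.
\end{lemma}
\begin{proof}
Factorise $\sum_{k\leq n}c_kz^k$ into a finite Blaschke product and a polynomial with no zeros in the open unit disc. The argument of the first factor is non-decreasing on the circle. Up to an additive constant, the argument of the second factor at $\theta\in[-r,r]$ is the conjugate function
\[\frac1{2\pi}\int_0^\pi\big(g(\theta-t)-g(\theta+t)\big)\cot\frac t2\,dt,\qquad g:=\log|S_n|.\]
On $[-2r,2r]$ we have $|g'|\leq n^2$ and $0\leq g\leq\log n$. Hence the range $t\leq rn^{-2}$ contributes $O(1)$ and the range $rn^{-2}\leq t\leq r$ contributes $O((\log n)^2)$. Moreover $g\leq\log n$ everywhere, and by Jensen's formula the mean of $g$ is at least the logarithm of the modulus of the first nonzero coefficient. Thus $\int_0^{2\pi}|g|\lesssim\log n$, and the range $t\geq r$ contributes $O(\log n)$.
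\end{proof}

The third lemma is the key to clause (i). It says that $S_n(\theta_0)$ can wind quickly as a function of $n$ only if $S_n(\theta)$ winds like $e^{in\theta}$ for $\theta$ near $\theta_0$.

\begin{lemma}\label{le:wind}
There is an absolute constant $C_0$ with the following property. Let $n,m\geq1$ and $J:=[\theta_0-m^{-2},\theta_0+m^{-2}]$, and suppose that $|S_k|\geq4$ on $J$ for $n\leq k\leq n+m$. Then at least one of the following holds:
\begin{enumerate}[(a)]
\item $|\Phi_{n+m}(\theta_0)-\Phi_n(\theta_0)|\leq C_0\sqrt m$;
\item $|\Phi_n(\theta)-\Phi_n(\theta')-n(\theta-\theta')|\leq C_0m^2$ for all $\theta,\theta'\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\leq j\leq m$ and $\theta\in J$ define
\[P_j:=\sum_{l=1}^jc_{n+l}e^{il\theta_0},\qquad G(\theta):=-e^{-in\theta}S_n(\theta).\]
Then $P_j-G(\theta)$ differs from $e^{-in\theta}S_{n+j}(\theta)$ by at most $m^2|\theta-\theta_0|\leq1$, so $|P_j-G(\theta)|\geq3$. Let $\Gamma$ be the union of all those segments $[P_j,P_l]$ whose length is at most $1$. This compact set is connected, contains $P_0=0$, and is disjoint from $G(J)$. Hence $G(J)$ lies in a single component $\Delta$ of $\C\setminus\Gamma$.

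Suppose that $\Delta$ is unbounded. Then every closed polygon in $\Gamma$ has winding number zero about $G(\theta_0)$. Now $\Phi_{n+m}(\theta_0)-\Phi_n(\theta_0)$ is the increment of $\arg(z-G(\theta_0))$ along the polygon $P_0P_1\cdots P_m$. It is therefore also the increment along any chain of points $P_j$ which leads from $P_0$ to $P_m$ by steps of length at most $1$. Take such a chain with as few vertices as possible. Its non-consecutive vertices are more than $1$ apart, so only $O(r^2)$ of its vertices lie within distance $r\geq3$ of $G(\theta_0)$. The $l$-th nearest vertex is thus at distance $\gtrsim\sqrt l$ from $G(\theta_0)$, and the step which leaves it changes the argument by $O(l^{-1/2})$. Summing over $l\leq m+1$ gives (a).

Suppose instead that $\Delta$ is bounded. Since $\Gamma$ is connected, $\Delta$ is simply connected, and since $0\notin\Delta$ there is a continuous branch $\alpha$ of the argument on $\Delta$. The set $\Gamma$ is a union of at most $(m+1)^2$ segments, so $\Delta$ meets the positive real axis in at most $(m+1)^2+1$ intervals. On each of these $\alpha$ is constant. The interval $\alpha(\Delta)$ therefore contains at most $(m+1)^2+1$ multiples of $2\pi$, and so has length $O(m^2)$. Since $\alpha(G(\theta))$ and $\Phi_n(\theta)-n\theta$ differ by a constant on $J$, we obtain (b).
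\end{proof}

\subsection{Three propositions}
Each of the following propositions corresponds to one clause of Theorem \ref{th:main}.

\begin{proposition}\label{pr:arc}
Let $|c_k|\leq1$ for all $k$. Then every nonempty open interval contains a point $\theta$ such that $\liminf_{n\to\infty}|S_n(\theta)|<\infty$.
\end{proposition}
\begin{proof}
Suppose for a contradiction that $|S_n|\to\infty$ at every point of some open interval. By Baire's theorem there is a subinterval on which $|S_n|\geq4$ for all $n$ beyond some fixed index. A translation in $\theta$ changes only the arguments of the $c_k$, so we may assume that this subinterval is $[-8\rho,8\rho]$ with $0<\rho\leq\frac18$. For large $n$, Lemma \ref{le:mono} gives non-decreasing functions $\beta_n$ such that $\Phi_n=\beta_n+O((\log n)^2)$ on $[-4\rho,4\rho]$. For $0<r\leq3\rho$ define
\[W(n,r):=\int_0^r\big(\Phi_n(\theta)-\Phi_n(-\theta)\big)\,d\theta.\]
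By \eqref{eq:step} we have $|W(n+1,r)-W(n,r)|\leq1$, and by \eqref{eq:step} and bounded convergence we have $W(n,3\rho)=o(n)$. We will improve this to a power saving on a smaller interval, and then contradict Lemma \ref{le:jensen}.

{\bf First step.} Let $C_1:=10(C_0+1)$. We claim that there is $\eta_0>0$ such that the following holds for all sufficiently large $n$. Suppose that
\[2\rho\leq r\leq3\rho,\qquad n^{-1/10}\leq\eta\leq\eta_0,\qquad W(n,r)\leq\eta n,\]
and put $M:=\lfloor n^{1/5}\rfloor$ and $r':=r-C_1\eta^{1/8}M/n$. Then
\begin{equation}\label{eq:cone}W(n+M,r')\leq W(n,r)+C_1\sqrt M.\end{equation}

To prove this we apply Lemma \ref{le:wind} on two time scales. Let $m:=\lfloor\eta^{-1/4}/10\rfloor$ and $\ell:=m^{-2}$, and take $\eta_0$ so small that $m\geq\eta^{-1/4}/20$ and $\ell\leq\rho$. Note that $m\leq n^{1/40}$ and $\ell^2\geq10^4\eta$.

Let $n\leq k\leq n+M$ and $\theta_0\in[-r,r]$, and suppose that alternative (b) of Lemma \ref{le:wind} holds for $k$, $m$ and $\theta_0$. The interval $[\theta_0-\ell,\theta_0+\ell]$ has a subinterval of length $\ell/2$ inside $[-r+\ell/2,r-\ell/2]$. Across this subinterval $\beta_k$ increases by at least
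\[\tfrac12k\ell-C_0m^2-O((\log n)^2)\geq\tfrac13n\ell.\]
Hence $\beta_k(\theta)-\beta_k(-\theta)\geq n\ell/3$ for $r-\ell/2\leq\theta\leq r$, and so
\[W(k,r)\geq\tfrac16n\ell^2-O((\log n)^2)\geq1000\eta n-O((\log n)^2).\]
This is impossible for large $n$, because $W(k,r)\leq\eta n+M$ and $\eta n\geq n^{9/10}$. Thus alternative (a) holds for all such $k$ and $\theta_0$. Write $D:=|\Phi_{n+M}-\Phi_n|$. Cutting $[n,n+M]$ into blocks of length $m$ and one shorter block, we find that
\begin{equation}\label{eq:speed}D\leq\frac Mm\,C_0\sqrt m+m\leq\frac{(C_0+1)M}{\sqrt m}\leq\tfrac12C_1\eta^{1/8}M\qquad\text{on }[-r,r].\end{equation}

Next divide $[-r',r']$ into equal intervals of length between $\frac12M^{-2}$ and $M^{-2}$. Call such an interval $I$ \emph{fast} if $D>C_0\sqrt M$ at some point of $I$. By Lemma \ref{le:wind}, now with $M$ in place of $m$, the function $\beta_n$ increases across a fast interval by at least
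\[n|I|-C_0M^2-O((\log n)^2)\geq\tfrac12n|I|.\]
The fast intervals therefore have total length at most $2Z/n$, where $Z:=\beta_n(r')-\beta_n(-r')$. Using \eqref{eq:speed} on these intervals we obtain
\[W(n+M,r')-W(n,r')\leq\int_{-r'}^{r'}D\leq C_0\sqrt M+(r-r')Z.\]
On the other hand, since $\beta_n$ is non-decreasing,
\[W(n,r)-W(n,r')\geq(r-r')\big(Z-O((\log n)^2)\big)\geq(r-r')Z-1.\]
Subtracting the second inequality from the first proves \eqref{eq:cone}.

{\bf Second step.} We iterate \eqref{eq:cone}. Given $\varepsilon\in(0,\eta_0]$ and a positive integer $t_0$, let $r_0:=3\rho$ and define
\[M_j:=\lfloor t_j^{1/5}\rfloor,\quad t_{j+1}:=t_j+M_j,\quad\varepsilon_j:=\varepsilon\Big(\frac{t_0}{t_j}\Big)^{1/10},\quad r_{j+1}:=r_j-C_1\varepsilon_j^{1/8}\frac{M_j}{t_j}.\]
With absolute implied constants we have
\[\sum_{j\geq0}(r_j-r_{j+1})\lesssim\varepsilon^{1/8}\int_{t_0}^\infty\Big(\frac{t_0}t\Big)^{1/80}\frac{dt}t\lesssim\varepsilon^{1/8},\]
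so we may fix $\varepsilon$ such that $r_j\geq2\rho$ for all $j$, whatever the value of $t_0$. We then fix $t_0$ so large that the first step applies for $n\geq t_0$, that $W(t_0,3\rho)\leq\varepsilon t_0$, and that $\varepsilon t_0^{1/10}\geq2C_1$. The last condition gives $\varepsilon_j\geq t_j^{-1/10}$ and
\[\varepsilon_{j+1}t_{j+1}-\varepsilon_jt_j=\varepsilon t_0^{1/10}\big(t_{j+1}^{9/10}-t_j^{9/10}\big)\geq\tfrac12\varepsilon t_0^{1/10}\sqrt{M_j}\geq C_1\sqrt{M_j}.\]
By \eqref{eq:cone} and induction, $W(t_j,r_j)\leq\varepsilon_jt_j$ for every $j$. Hence $W(n,r_j)\lesssim n^{9/10}$ whenever $t_j\leq n<t_{j+1}$. Since $r_j\geq2\rho$ we also have
\[W(n,r_j)\geq\rho\big(\beta_n(\rho)-\beta_n(-\rho)\big)-O((\log n)^2).\]
We conclude that
\begin{equation}\label{eq:osc}\sup_{|\theta|\leq\rho}|\Phi_n(\theta)-\Phi_n(0)|\lesssim n^{9/10}.\end{equation}

{\bf Third step.} Fix a nonzero smooth function $\chi\geq0$ supported in $[-\rho,\rho]$, and let $U_n$ be the function of Lemma \ref{le:jensen} associated to $S_n$ with $\delta=1$. Since $0\leq u\leq\log n$ for $y\geq0$, we may take $B\lesssim\log n$. By \eqref{eq:osc} and integration by parts, $\int\chi\Phi_n'\lesssim n^{9/10}$. Put $h:=2n^{-1}\log n$. For large $n$, Lemma \ref{le:jensen} applied to $S_{2n}$ gives
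\[U_{2n}(0)\leq U_{2n}(h)+O(n^{-1/10}\log n).\]
Since $|S_{2n}(\theta+ih)-S_n(\theta+ih)|\leq ne^{-nh}=1/n$ and $\log^+$ is Lipschitz, we have
\[U_{2n}(h)\leq U_n(h)+O(1/n).\]
Finally the convexity statement of Lemma \ref{le:jensen} gives
\[U_n(h)\leq(1-h)U_n(0)+h\big(U_n(1)+\tfrac12B\big)\leq U_n(0)+O(h\log n).\]
Altogether $U_{2n}(0)\leq U_n(0)+O(n^{-1/10}\log n)$. It follows that $U_n(0)=\int\chi\log|S_n|$ is bounded as $n$ runs through the large powers of $2$. But $U_n(0)\to\infty$ by Fatou's lemma, and this contradiction proves the proposition.
\end{proof}

For the next proposition we need the case $p=2$, $r=3$ of \cite[Theorem 1.1]{OSTTW}. It states that the $3$-variation of the sequence of partial Fourier sums of a function $f\in L^2$ has $L^2$ norm at most $C\|f\|_2$. Applied to $f=S_T$ it gives
\begin{equation}\label{eq:carleson}\int_0^{2\pi}V^2\lesssim T,\qquad V(\theta):=\sup_{0\leq n_0<\cdots<n_K\leq T}\Big(\sum_{l=1}^K|S_{n_l}(\theta)-S_{n_{l-1}}(\theta)|^3\Big)^{1/3},\end{equation}
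where the supremum is also over $K$ and the implied constant is absolute.

\begin{proposition}\label{pr:ae}
Let $|c_k|\leq1$ for all $k$. Then for almost every $\theta$,
\[\liminf_{n\to\infty}\frac{(\log n)^{1/25}}{\sqrt n}|S_n(\theta)|=0.\]
\end{proposition}
\begin{proof}
If not, there are $a>0$ and a set $E\subset[0,2\pi)$ of positive measure on which $|S_n|\geq a\sqrt n(\log n)^{-1/25}$ for all $n$ beyond some fixed index. Let $t$ be a large integer and put $L:=t^{1/24}$. Implied constants may depend on $E$ but not on $t$.

{\bf First step.} We find an interval on the whole of which $S_n$ is large for a long time. Let $E_j$ be the union of those intervals $[2\pi l2^{-j},2\pi(l+1)2^{-j})$ which meet $E$, and let $p:=\lceil22\log_2L\rceil$. The sets $E_j$ decrease, so there is $j\in[t,2t]$ with $|E_j\setminus E_{j+p}|\lesssim p/t$. Call one of the intervals which make up $E_j$ \emph{saturated} if it is contained in $E_{j+p}$. Any other interval of $E_j$ has at least the proportion $2^{-p}$ of its length in $E_j\setminus E_{j+p}$, so these other intervals have total length $\lesssim p2^p/t=o(1)$. The saturated intervals thus have total length at least $|E|/2$. Let $\lambda:=2\pi2^{-j}$ be their common length, and define
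\[T:=\lceil L^{12}/\lambda\rceil,\qquad T_0:=\lceil T/L^4\rceil,\qquad h:=L^{5/2}/T.\]
Since $\log T\lesssim t$, for large $t$ we have $|S_n|\geq\sqrt n/L$ on $E$ whenever $T_0\leq n\leq T$.

By \eqref{eq:carleson} and Parseval's identity, the function
\[T^{-1}V(\theta)^2+T_0^{-3}|S_{T_0}'(\theta)|^2+h|S_T(\theta+ih)|^2\]
has bounded integral over $[0,2\pi)$. Hence there is a saturated interval $J$ such that
\begin{equation}\label{eq:averages}\int_JV^2\lesssim\lambda T,\qquad\int_J|S_{T_0}'|^2\lesssim\lambda T_0^3,\qquad\int_J|S_T(\theta+ih)|^2\,d\theta\lesssim\frac\lambda h.\end{equation}
Summation by parts gives $|S_n'|\leq TV$ and $|S_n''|\leq T^2V$ for every $n\leq T$. Therefore
\begin{equation}\label{eq:deriv}\sup_J|S_n'|^2\leq\frac1\lambda\int_J|S_n'|^2+2\int_J|S_n'S_n''|\lesssim T^3+\lambda T^4\lesssim L^{12}T^3.\end{equation}
Every point of $J$ is within $2^{-p}\lambda\lesssim L^{-10}/T$ of a point of $E\cap J$. By \eqref{eq:deriv} the values of $S_n$ at two such points differ by $O(L^{-4}\sqrt T)$, which is $o(\sqrt{T_0}/L)$. Thus
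\begin{equation}\label{eq:large}|S_n|\geq\frac{\sqrt n}{2L}\quad\text{on }J\qquad(T_0\leq n\leq T),\end{equation}
and in particular the arguments $\Phi_n$ are defined on $J$ for these $n$.

{\bf Second step.} We bound the winding of $S_T$ along $J$. By \eqref{eq:averages} we may choose $\theta_1$ in the second fifth of $J$ and $\theta_2$ in the fourth fifth such that $V(\theta_1),V(\theta_2)\lesssim\sqrt T$. Let $\theta$ be either of these points and put $d:=\sqrt T/(2L^3)$, so that $|S_n(\theta)|\geq d$ for $T_0\leq n\leq T$. Mark the time $T_0$, and then successively mark each time $n\leq T$ at which $S_n(\theta)$ is at distance at least $d/2$ from its value at the previous mark. There are at most $1+(2V(\theta)/d)^3\lesssim L^9$ marks. From one mark to the next, or from the last mark to $T$, the sum stays in a disc of radius $d/2+1<d$ whose centre has modulus at least $d$, so its argument changes by less than $\pi$. Hence
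\[|\Phi_T(\theta_1)-\Phi_{T_0}(\theta_1)|+|\Phi_T(\theta_2)-\Phi_{T_0}(\theta_2)|\lesssim L^9.\]
By \eqref{eq:averages}, \eqref{eq:large} and the Cauchy--Schwarz inequality we also have
\[|\Phi_{T_0}(\theta_2)-\Phi_{T_0}(\theta_1)|\leq\int_J\frac{|S_{T_0}'|}{|S_{T_0}|}\lesssim\lambda T_0L\lesssim L^9.\]
So $|\Phi_T(\theta_2)-\Phi_T(\theta_1)|\lesssim L^9$. Choose a smooth function $0\leq\chi\leq1$ which equals $1$ on $[\theta_1,\theta_2]$, is supported in $[\theta_1-1/T,\theta_2+1/T]\subset J$, and satisfies $\int|\chi''|\lesssim T$. Since $|\Phi_T'|\lesssim L^7T$ on $J$ by \eqref{eq:deriv} and \eqref{eq:large}, we obtain
\[\int\chi\Phi_T'\lesssim L^9.\]

{\bf Third step.} Apply Lemma \ref{le:jensen} to $S_T$ with this $\chi$ and with $\delta:=\sqrt T/(6L)$. By \eqref{eq:large} we have $u(\theta,0)\geq\log3$ on $J$, so $U(0)\geq\lambda/5$. By \eqref{eq:averages} and the inequality $\log^+x\leq x^2$,
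\[U(h)\lesssim\frac\lambda{\delta^2h}\lesssim\lambda L^{-1/2}.\]
A point $\theta$ of the support of $\chi''$ is within $1/T$ of $\theta_1$ or $\theta_2$. For such $\theta$ and all $y\geq0$, summation by parts and \eqref{eq:deriv} give
\[|S_T(\theta+iy)|\leq\max_{n\leq T}|S_n(\theta)|\lesssim L^6\sqrt T.\]
We may therefore take $B\lesssim T\log L$, and the lemma yields
\[\lambda\lesssim\lambda L^{-1/2}+hL^9+h^2T\log L.\]
Dividing by $\lambda\geq L^{12}/T$ we find that $1\lesssim L^{-1/2}+L^{-7}\log L$, which is false for large $t$.
\end{proof}

We turn to the construction. Given $\phi,\tau\in\R$ and a word $w=w_1\cdots w_n$ over $\{0,1\}$, define
\[\Omega(w):=n\phi+(w_1+\cdots+w_n)\tau,\qquad F(w):=\sum_{k=1}^nw_ke^{i\Omega(w_1\cdots w_k)}.\]
We have $F(uv)=F(u)+e^{i\Omega(u)}F(v)$ for all words $u$ and $v$, and $F$ vanishes on words made up of zeros.

\begin{proposition}\label{pr:law}
There is an infinite word $w_1w_2\cdots$ over $\{0,1\}$ such that for almost every $(\phi,\tau)\in\R^2$,
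\[\liminf_{n\to\infty}\frac{(\log n)^9}{\sqrt n}|F(w_1\cdots w_n)|>0.\]
\end{proposition}
\begin{proof}
For coprime positive integers $p\leq q$ let $b_{p,q}$ be the word of length $q$ whose ones are in the positions $\lceil lq/p\rceil$, $1\leq l\leq p$. We build a random word in stages $k=3,4,\ldots$, writing $Q:=2^k$ and $R:=Q/8$. List twice, in a fixed order, every coprime pair $(p,q)$ such that $1\leq p\leq Q$ and $p\leq q\leq2p$. Stage $k$ is the concatenation over this list of the blocks
\[0^s\,(b_{p,q})^R\,0^{Q^2-s},\]
where the \emph{pause} $s$ is chosen uniformly from $\{1,\ldots,Q^2\}$, independently for every block. Stage $k$ has at most $4Q^2$ blocks, each of length between $Q^2$ and $2Q^2$. Neither the length of a block nor its value of $\Omega$ depends on its pause.

By periodicity we may assume that $2\pi<\phi<4\pi$ and $0\leq\tau<2\pi$. For $b=b_{p,q}$ put $x:=\tau+q\phi/p$ and $j_l:=p\lceil lq/p\rceil-lq$. Since $j_l\equiv-lq\pmod p$, the integers $j_1,\ldots,j_p$ are a permutation of $0,\ldots,p-1$. Directly from the definitions,
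\begin{equation}\label{eq:block}\Omega(b)=px,\qquad F(b)=\sum_{l=1}^pe^{ilx}e^{i\phi j_l/p},\qquad F(b^r)=F(b)\sum_{j=0}^{r-1}e^{ijpx}.\end{equation}

{\bf First step.} We show that each stage follows a short curve. The points $F(b^r)$, $0\leq r\leq R$, are at successive distances $|F(b)|$. If $e^{ipx}\neq1$ they also lie on a circle of radius $|F(b)|/|e^{ipx}-1|$. By following either the polygon through them or this circle, we obtain a curve from $0$ to $F(b^R)$ which contains all of them and has length at most a constant times
\[\ell(p,q):=|F(b)|\min\big\{Q,|e^{ipx}-1|^{-1}\big\}.\]
Let $\Lambda_k$ be the sum of $\ell(p,q)$ over the blocks of stage $k$. Rotate these curves and join them end to end. We find that, for every choice of pauses, the values of $F$ on the prefixes of stage $k$ lie within distance $2Q$ of a curve of length $\lesssim\Lambda_k$.

To estimate $\ell(p,q)$, use the finite Fourier expansion
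\[e^{i\phi j/p}=\sum_{m=0}^{p-1}\gamma_me^{2\pi imj/p}\quad(0\leq j<p),\qquad\gamma_m:=\frac1p\sum_{j=0}^{p-1}e^{ij(\phi-2\pi m)/p}.\]
The usual bound for geometric sums gives $\sum_m|\gamma_m|\lesssim\log2p\lesssim k$. Put $x_m:=x-2\pi mq/p$, so that $e^{ipx_m}=e^{ipx}$ and $F(b)=\sum_m\gamma_m\sum_{l=1}^pe^{ilx_m}$. The inner sum has modulus at most $p$, and equal to $|e^{ipx}-1|/|e^{ix_m}-1|$ when $e^{ix_m}\neq1$. Hence
\[\ell(p,q)\leq\sum_{m=0}^{p-1}|\gamma_m|\min\big\{Q^2,|e^{ix_m}-1|^{-1}\big\}.\]
It follows that $\int_0^{2\pi}\ell(p,q)\,d\tau\lesssim k^2$ and $\int_0^{2\pi}\Lambda_k\,d\tau\lesssim k^2Q^2$, uniformly in $\phi$. By Markov's inequality and the Borel--Cantelli lemma, almost every $(\phi,\tau)$ satisfies
\begin{equation}\label{eq:short}\Lambda_k\leq k^{7/2}Q^2\qquad\text{for all large }k.\end{equation}

{\bf Second step.} We show that each stage contains a block which causes a large displacement. From now on implied constants may depend on $(\phi,\tau)$. Since $\phi>2\pi$, there is an integer $m$ such that $\xi:=(2\pi m-\tau)/\phi\in[1,2]$. There are only finitely many possible values of $m$. So by the convergence case of Khintchine's theorem, for almost every $(\phi,\tau)$ we have
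\[|p\xi-q|\gtrsim\frac1{p(\log2p)^{3/2}}\]
for all integers $p\geq1$ and $q$. By Dirichlet's theorem there are coprime $p,q$ with $1\leq p\leq Q$ and $|p\xi-q|\leq1/Q$. This pair satisfies $p\leq q\leq2p$, so it occurs in stage $k$, and the preceding inequality gives $p\gtrsim k^{-3/2}Q$.

For this pair $x=2\pi m+\varepsilon$ with $|\varepsilon|\leq4\pi/(pQ)$. By \eqref{eq:block},
\[|F(b)|\geq\Big|\sum_{j=0}^{p-1}e^{i\phi j/p}\Big|-p^2|\varepsilon|\geq\frac{|e^{i\phi}-1|}{4\pi}\,p-4\pi.\]
The numbers $e^{ijpx}$ with $0\leq j<R$ lie on an arc of length $\pi/2$, so their sum has modulus at least $R/\sqrt2$. Thus for almost every $(\phi,\tau)$ and all large $k$, some pair in stage $k$ satisfies
\begin{equation}\label{eq:long}k^{-3/2}Q^2\lesssim|F(b^R)|\leq Q^2.\end{equation}

{\bf Third step.} For almost every $\phi$, the discrepancy modulo one of the first $K$ multiples of $\phi/2\pi$ is $O(K^{-1/2})$; see \cite[Chapter 2, \S3]{KuNi} for much stronger bounds. Fix $(\phi,\tau)$ with this property and with the properties \eqref{eq:short} and \eqref{eq:long}. Let $k$ be large and put $\delta:=k^{-9}Q^2$. We estimate the probability $\pi_k$ that $|F(w_1\cdots w_n)|\leq\delta$ for some position $n$ in stage $k$.

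Consider the two blocks of stage $k-1$ which belong to the pair provided by \eqref{eq:long} for that stage. Let $s_1$ and $s_2$ be their pauses, and condition on all the other pauses. Changing $s_1$ or $s_2$ rotates the contribution of its own block to $F$ and leaves every other contribution unchanged. For $n$ in stage $k$ we therefore have
\[F(w_1\cdots w_n)=z_1e^{is_1\phi}+z_2e^{is_2\phi}-Y_n,\]
where $z_1$, $z_2$ and $Y_n$ do not depend on $s_1$ or $s_2$. Here $z:=|z_1|=|z_2|$ satisfies $k^{-3/2}Q^2\lesssim z\leq Q^2$. By the first step the points $Y_n$ lie within $2Q$ of a curve of length $\lesssim k^{7/2}Q^2$. The $2\delta$-neighbourhood $\Sigma$ of this curve has area
\[|\Sigma|\lesssim\delta\big(k^{7/2}Q^2+\delta\big)\lesssim k^{-11/2}Q^4.\]

By matching quantiles and using the discrepancy bound, we may couple $s_1\phi$ and $s_2\phi$ with independent uniformly distributed angles so that the errors modulo $2\pi$ are $O(1/Q)$. This moves $z_1e^{is_1\phi}+z_2e^{is_2\phi}$ by $O(Q)$, and $Q=o(\delta)$. The conditional probability in question is thus at most the probability that $z(e^{i\alpha_1}+e^{i\alpha_2})\in\Sigma$, where $\alpha_1$ and $\alpha_2$ are independent and uniform. The map $(\alpha_1,\alpha_2)\mapsto z(e^{i\alpha_1}+e^{i\alpha_2})$ has Jacobian of modulus $z^2|\sin(\alpha_1-\alpha_2)|$, and it is at most two-to-one where the Jacobian is nonzero. Treating separately the event $|\sin(\alpha_1-\alpha_2)|\leq k^{-5/4}$, we obtain
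\[\pi_k\lesssim k^{-5/4}+\frac{|\Sigma|}{k^{-5/4}z^2}\lesssim k^{-5/4}.\]

By the Borel--Cantelli lemma, almost surely $|F(w_1\cdots w_n)|>k^{-9}Q^2$ for all large $k$ and all $n$ in stage $k$. Such $n$ satisfy $4^{k-1}\leq n\lesssim Q^4$, so $k^{-9}Q^2\gtrsim\sqrt n/(\log n)^9$. We have shown that for almost every $(\phi,\tau)$ the desired inequality holds almost surely. By Fubini's theorem, almost every choice of pauses gives a word for which it holds at almost every $(\phi,\tau)$.
\end{proof}

\subsection{The proof of Theorem \ref{th:main}}
Let $\A\in\U_N$, let $\sigma$ be a switching law, and write
\[A_{\sigma(k)}=\begin{pmatrix}a_k&b_k\\0&d_k\end{pmatrix},\qquad|a_k|=|d_k|=1.\]
The diagonal entries of $\Pi_n(\A^\theta,\sigma)$ have modulus $1$, and its upper-right entry is
\begin{equation}\label{eq:entry}e^{i(n+1)\theta}a_1\cdots a_n\sum_{k=1}^n\frac{b_kd_1\cdots d_{k-1}}{a_1\cdots a_k}e^{-ik\theta}.\end{equation}
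Let $c_k$ be the complex conjugate of the coefficient of $e^{-ik\theta}$ in this sum. The sequence $(c_k)$ is bounded and does not depend on $\theta$, and
\[\Big|\,\|\Pi_n(\A^\theta,\sigma)\|-\Big|\sum_{k=1}^nc_ke^{ik\theta}\Big|\,\Big|\leq1.\]
After dividing the $c_k$ by a constant we may apply Propositions \ref{pr:arc} and \ref{pr:ae}, which give the first assertions of (i) and (ii). The second assertion of (i) follows because $\A^\theta\to\A$ as $\theta\to0$. The second assertion of (ii) follows from Fubini's theorem, because each map $\A\mapsto\A^\theta$ preserves Lebesgue measure on $\U_N$.

To prove (iii), let $\hat\sigma(n):=1+w_n$, where $w_1w_2\cdots$ is given by Proposition \ref{pr:law}. For almost every $\A\in\U_N$ the matrix $A_1$ has distinct eigenvalues and does not commute with $A_2$. Divide each of these two matrices by its lower-right entry, which does not alter the norm of any trajectory. An upper-triangular change of basis then diagonalises $A_1$ and leaves $A_2$ with a nonzero upper-right entry. A further diagonal change of basis brings the two matrices to the form
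\[\begin{pmatrix}e^{i\phi}&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}e^{i(\phi+\tau)}&1\\0&1\end{pmatrix}.\]
Here $e^{i\phi}$ and $e^{i(\phi+\tau)}$ are the ratios of the diagonal entries of $A_1$ and of $A_2$. For almost every $\A$ the pair $(\phi,\tau)$ therefore satisfies the conclusion of Proposition \ref{pr:law}. By \eqref{eq:entry} with $\theta=0$, the upper-right entry of the $n$-th product along $\hat\sigma$ has modulus $|F(w_1\cdots w_n)|$ in the new basis. A vector $v$ with nonzero second co-ordinate still has nonzero second co-ordinate in that basis, so
\[\|\Pi_n(\A,\hat\sigma)v\|\gtrsim|F(w_1\cdots w_n)|-O(1)\gtrsim\frac{\sqrt n}{(\log n)^9}\]
for all large $n$. This proves (iii) and completes the proof of the theorem.

\end{document}
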